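# The Robust Network Loading Problem under a Fixed Demand Polytope: Integrality Gap, Approximation, and Matching Small-Set Expansion Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the robust Network Loading Problem with static splittable routing. The terminals, the facility types and the demand polytope $D$ are fixed, and prices are proportional to edge lengths. The input is an arbitrary network and a traffic volume that scales $D$. We show that one number $\beta(D)$ governs this problem. It is the limit, for large volumes, of the worst-case integrality gap of the standard compact formulation, with or without all single-edge and cut inequalities. For every $\varepsilon>0$, a polynomial algorithm achieves the ratio $\beta(D)+\varepsilon$ at all volumes. If the Small-Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial algorithm achieves a ratio below $\beta(D)$. For the hose model, $\beta$ is at most $2$, and it exceeds $1.21$ for sufficiently many terminals of equal bandwidth. Its supremum over polytopes on $k$ terminals lies between $\Omega(\sqrt{\log k/\log\log k})$ and $O(\log k/\log\log k)$.

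**Keywords:** *Network Loading Problem, polyhedral demand uncertainty, hose model, integrality gap, approximation threshold, small-set expansion.*

## 1 Introduction

In the Network Loading Problem (NLP), whole units of capacity are bought on the edges of an undirected graph so that given demands can be routed at least cost ([14]). In its robust version, one design and one splittable routing must serve every demand vector in a polytope. Altın, Yaman and Pınar [1] gave a compact mixed integer formulation of this problem. For the hose model, they derived facets from its single-edge and cut restrictions and used them in a Branch-and-Cut algorithm. We ask how far such a formulation can be from the optimum, and whether another efficient method can give a better guarantee.

With continuous capacities the problem is a linear program ([1], [7]). In the hose model, a tree is within a factor $2$ of the continuous optimum ([9], [12]). A tree is optimal among single-path routings, although splitting can be cheaper ([11]). Discrete capacities lead to buy-at-bulk design ([3]). There are strong lower bounds for that problem ([2], [10]) and for single-path robust design ([16]). Hose NLP also contains the Steiner tree problem, which is NP-hard to approximate within $96/95$ ([6]). All these lower bounds use a growing number of terminals, and none identifies the best ratio for a given demand polytope.

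Our main contribution is to identify this ratio for every fixed polytope $D$ and every fixed list of facility types with length-proportional prices. Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the approximation threshold equals the large-volume integrality gap $\beta(D)$ of the formulation in [1]. The algorithm and the statements on integrality gaps are unconditional. The model for results of this type is Raghavendra's theorem on constraint satisfaction [17]. We know of no earlier one for network loading.

The number $\beta(D)$ has a simple description. It is the worst-case price of requiring that the non-terminal part of a design be a forest, when several nodes of the forest may occupy the same location. Such forests can be reduced to constant size, in the spirit of the Borchers–Du theorem for Steiner trees [4], and can therefore be found and rounded. A design that beats all forests must contain many cycles, and we show that an algorithm finding such designs would detect small non-expanding sets.

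Our second contribution is to bound $\beta(D)$. On any one network, the relative loss from rounding vanishes as traffic grows. Nevertheless, we find $\beta>1.21$ for the hose model with a large constant number of terminals of equal bandwidth. Cutset and residual capacity inequalities do not reduce this limit. For general polytopes, $\beta$ is unbounded.

Section 2 defines the problem and states the results. Section 3 gives the algorithm, and Section 4 the matching lower bounds. We bound $\beta(D)$ in Section 5 and close with Section 6.

## 2 Problem Definition

The following rational data are fixed.

- A set $W$ of $k$ terminals and a set $Q$ of $m$ commodities. Commodity $q$ has distinct ends $s(q),t(q)\in W$. Several commodities may have the same ends.
- A polytope $D\subset\mathbb R_+^Q$ on which no coordinate is identically zero.
- A finite set $L$ of facility types, with capacities $C^l>0$ and prices $p^l>0$ per unit length. We normalize $\min_l p^l/C^l=1$.

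An instance of $NLP(D)$ is a connected simple graph $G=(V,E)$ with $W\subseteq V$, rational lengths $c_e>0$, and a rational volume $T>0$. The uncertainty set is $TD$.

Orient the edges arbitrarily. A *routing* gives each edge a vector $f_e\in\mathbb R^Q$ such that coordinate $q$ forms a unit flow from $s(q)$ to $t(q)$. The *load* of $e$ is $\|f_e\|$, where
$$\|x\|=\max_{d\in D}\sum_{q\in Q}d_q|x_q|.$$
This is a norm, and it is nondecreasing in each $|x_q|$. Fix $a,A>0$ with $a|x|_1\le\|x\|\le A|x|_1$, and put $U=\|\mathbf 1\|$. The problem is
$$\min\Big\{\sum_{e\in E}\sum_{l\in L}c_ep^ly_e^l:\ f\text{ a routing},\ \ T\|f_e\|\le\sum_{l\in L}C^ly_e^l\ \ \forall e\in E,\ \ y\ge0\text{ integer}\Big\}.\tag{1}$$
Dualizing the maximum in the norm gives the compact formulation of [1].

Let $h(x)$ be the least price of facilities with total capacity at least $x$. The function $h$ is nondecreasing and subadditive, and $h(0)=0$. With $p=\min_lp^l$ and $P=\max_lp^l$,
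$$\max\{x,p\}\le h(x)\le x+P\qquad(x>0).\tag{2}$$
A routing has *linear cost* $\sum_ec_e\|f_e\|$ and *loading cost* $\sum_ec_eh(T\|f_e\|)$. Denote their minima by $LP(G)$ and $OPT(G,T)$. Then (1) has value $OPT(G,T)$, and its linear relaxation has value $T\cdot LP(G)$.

Let $LP^+(G,T)$ be the value of the relaxation after two families of inequalities are added.

- All inequalities valid for a *single-edge restriction*. This consists of the variables of one edge, subject to their capacity and integrality constraints. Flow variables, and the dual variables of the hose model, may be bounded by one.
- All inequalities valid for a *cut restriction* $\{y\ge0\text{ integer}:\sum_{e\in\delta(S)}\sum_lC^ly^l_e\ge B(S)\}$. Here $B(S)$ is the largest traffic across $\delta(S)$ over $TD$.

These families contain the residual capacity and cutset inequalities of [1].

We now define $\beta(D)$. Regard the edges of $G$ as segments, so that $G$ is a metric space. A *layout over $G$* consists of a finite multigraph $H\supseteq W$ with edge lengths, a routing in $H$, and a placement of the nodes of $H$ at points of $G$. Each terminal is placed at itself. Each edge of $H$ is at least as long as the distance between the places of its ends. Several nodes may share a place, and edges may be subdivided freely.

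Both costs of a layout are computed in $H$. An edge is *inner* if neither end is a terminal, and it is a *leg* if exactly one end is. A *forest layout* is one whose inner edges form a forest. Put
$$F(G)=\inf\{\text{linear cost of a forest layout over }G\},\qquad \beta(D)=\sup_G\frac{F(G)}{LP(G)}.$$

Let $\Delta=\max_q\operatorname{dist}_G(s(q),t(q))$. Giving each commodity its own *direct edge*, of length $\operatorname{dist}_G(s(q),t(q))$, yields a forest layout. Together with Lemma 1(a) below, this shows
$$a\Delta\le LP(G)\le F(G)\le Am\Delta.\tag{3}$$
In particular, $1\le\beta(D)<\infty$.

**Lemma 1.** *Consider a layout over $G$.*

*(a) Without increasing a chosen one of the two costs, and keeping $H$ and its routing, we can place all nodes at nodes of $G$ and make all lengths equal to distances. The layout then gives a routing in $G$ of no larger cost.*

*(b) Without increasing any load, we can make the flow of every commodity acyclic. Then all loads are at most $U$, and the legs have total load at most $2kmA$.*

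*(c) A set of edges of total load $\omega$ can be deleted, and direct edges added, at an extra linear cost of at most $(A/a)\Delta\omega$.*

*Proof.* (a) Choose $\tau$ uniformly in $(0,1)$. Move a point at relative position $x$ on an oriented edge to the tail if $x<\tau$, and to the head otherwise. Two points on a common edge end up at expected distance at most the length of the segment between them. By the triangle inequality, no distance increases in expectation. Both costs are linear in the lengths, so some $\tau$ is suitable. Now replace edges by shortest paths and use subadditivity.

(b) Cancel flow cycles. An acyclic unit flow sends at most one unit through any edge or node.

(c) Apply (b) and decompose the flows into paths. The paths meeting the set have total value at most $\omega/a$. Move them to direct edges. ∎

For a symmetric nonnegative $n\times n$ matrix $\Gamma$ with unit row sums, write $\Gamma(S)=\sum_{x,y\in S}\Gamma_{xy}$. The *Small-Set Expansion Hypothesis* (SSEH; [18], [19]) states that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases.

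- **Yes:** some set $S$ of size $\delta n$ has $\Gamma(S)\ge(1-\eta)|S|$.
- **No:** every set $S$ of size $\delta n$ has $\Gamma(S)\le\eta|S|$.

**Theorem 1.** *Fix $W,Q,D$ and the facility types, with length-proportional prices as above.*

*(i) We have*
$$\lim_{T\to\infty}\ \sup_G\frac{OPT(G,T)}{T\cdot LP(G)}=\lim_{T\to\infty}\ \sup_G\frac{OPT(G,T)}{LP^+(G,T)}=\beta(D).$$

*(ii) For every $\varepsilon>0$, a deterministic polynomial algorithm approximates $NLP(D)$ within $\beta(D)+\varepsilon$, for all $G$ and $T$.*

*(iii) If SSEH holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial algorithm approximates $NLP(D)$ within a constant $\alpha<\beta(D)$.*

In the *hose model* there is one commodity for each unordered pair of terminals, and $D=\{d\ge0:\sum_{j\ne i}d_{ij}\le b_i\ \forall i\in W\}$ with all $b_i>0$. Let $D_k$ be the hose polytope with $k$ terminals and all $b_i=1$.

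**Theorem 2.**

*(i) Every hose polytope has $\beta\le2$, and $\liminf_{k\to\infty}\beta(D_k)\ge40/33>1.21$.*

*(ii) The supremum of $\beta(D)$, over all commodity sets and polytopes on $k$ terminals, is $\Omega(\sqrt{\log k/\log\log k})$ and $O(\log k/\log\log k)$.*

By comparison, if $D$ is a single point, then shortest paths solve the linear relaxation and $\beta(D)=1$.

## 3 Enumeration Algorithm

The algorithm has one parameter, a constant $\nu$. For each $Z\subseteq V$ with $|Z|\le\nu$, it solves (1) on the complete graph on $W\cup Z$ with shortest-path lengths. It keeps the cheapest solution and installs it along shortest paths of $G$.

Each subproblem has a constant number of integer variables, so the running time is polynomial by Lenstra's theorem [13]. By Lemma 1(a), the output costs no more than any layout with at most $\nu$ nodes. It remains to construct good layouts of constant size.

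### 3.1 Large Volumes

**Proposition 1.** *For every $\varepsilon>0$ there is $\nu$, independent of $G$, such that some forest layout over $G$ has at most $\nu$ nodes, total length at most $\nu\Delta$, and linear cost at most $(1+\varepsilon)F(G)$.*

*Proof.* Let $\theta\in(0,1)$ be small. The constants in $O(\cdot)$ depend only on the fixed data. Start with a forest layout that has positive edge lengths and linear cost at most $F(G)+\theta\Delta=O(\Delta)$. Root each tree of $H-W$, and measure the depth of a point by length.

*Step 1: bounding the height.* Put $\Lambda=\Delta/\theta$. Choose a uniform offset in $[0,\Lambda)$, and mark the tree points whose depth is congruent to it modulo $\Lambda$. A tree edge of length $c$ contains a mark with probability at most $c/\Lambda$. So, for some offset, the marked edges have total load $O(\theta)$. The edges of $H$ longer than $\Lambda$ also have total load $O(\theta)$.

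Delete both sets by Lemma 1(c), at extra cost $O(\theta\Delta)$, and apply Lemma 1(b). Root each remaining tree at its top node. All trees now have height at most $\Lambda$, and all edges have length at most $\Lambda$.

*Step 2: bounding the number of levels.* Put $w=\theta\Delta$. Call the tree points at depth $jw$ the *checkpoints of level $j$*, and make them nodes. For a non-root tree point $x$, let $g_x$ be the flow vector entering $x$ from above. Let $M(t)$ be the sum of $\|g_x\|$ over all points at depth $t$. The tree edges cost $\int_0^\infty M(t)\,dt$.

Let $\ell_j$ be the total load of the legs attached at depths in $[jw,(j+1)w)$. Flow conservation and the triangle inequality give
$$M(jw)\le M(t)+\ell_j\qquad\big(j\ge1,\ \ jw<t<(j+1)w\big).\tag{4}$$

Keep only the checkpoints and the terminals. Join each checkpoint $x$ of level $j\ge1$ to its ancestor of level $j-1$, by an edge of length $w$ carrying $g_x$. Move each leg counted in $\ell_j$ up to its ancestor of level $j$, lengthening it by $w$. Edges between terminals are unchanged.

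The result is a forest layout. By (4), its tree edges cost
$$\sum_{j\ge1}wM(jw)\le\int_0^\infty M(t)\,dt+w\sum_j\ell_j.$$
The total extra cost is at most $2w\sum_j\ell_j=O(\theta\Delta)$. There are at most $\theta^{-2}+1$ levels.

*Step 3: bounding the degrees.* A *branch* at a checkpoint $x$ consists of the edge to one child, the subtree of that child, and its legs. Record the net flow that the branch delivers to each terminal as a vector in $\mathbb R^{km}$. This vector also determines the flow entering the branch from $x$.

Multiply the flows in the branches at $x$ by nonnegative factors, chosen to minimize their cost while preserving their total delivery. This is a linear program with $km$ equations, and the all-ones vector is feasible. A basic optimal solution keeps at most $km$ branches and does not increase the cost. Apply this operation to the family of whole trees, and then to the checkpoints from the top down. Finally, merge each class of parallel edges into a shortest member.

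The numbers of nodes and edges are now bounded in terms of $k,m,\theta$. Every edge has length at most $2\Delta/\theta$. The cost is $F(G)+O(\theta\Delta)$, which suffices by (3). ∎

### 3.2 Bounded Volumes

**Proposition 2.** *For all $\varepsilon,T_0>0$ there is $\nu$ such that, for every $G$ and every $T\le T_0$, some layout with at most $\nu$ nodes has loading cost at most $(1+\varepsilon)OPT(G,T)$.*

*Proof.* Take an optimal routing with acyclic flows. Let $H$ consist of the terminals and the edges of positive load, with its own path metric. It has at most $k$ components. Let $\mu$ be the measure on $H$ with density $h(T\|f_e\|)$ along $e$. The density lies between $p$ and $P_0=h(T_0U)$. Scale the lengths so that $\mu(H)=OPT(G,T)=1$. We cover most of $H$ by balls that can be replaced by stars.

*Choosing radii.* Fix a small $\theta\in(0,1)$. Put $\rho_0=1$, and choose $0<\rho_j\le\theta\rho_{j-1}$ so that
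$$p\rho_j^{-\theta}>(\theta\rho_{j-1})^{-1-\theta}.$$
Write $B(x,r)$ for the closed ball in $H$. For a point $x$ and $j\ge1$, choose $r\ge\rho_j$ to maximize $\mu(B(x,r))/r^{1+\theta}$, and call $B=B(x,r)$ a *$j$-ball*.

If $B(x,\rho_j)$ is a whole component, we take $r=\rho_j$. Otherwise $\mu(B(x,\rho_j))\ge p\rho_j$, and the choice of $\rho_j$ forces $r\le\theta\rho_{j-1}$.

Let $\partial B$ be the sum of the densities on the edge segments leaving $B$. This is the right derivative of $\mu(B(x,\cdot))$ at $r$. Maximality gives
$$r\,\partial B\le(1+\theta)\mu(B),\qquad \mu(B(x,tr))\le t^2\mu(B)\quad(t\ge1).\tag{5}$$

*Choosing balls.* In round $j=1,2,\dots$, let $X_j$ be the set of points outside the enlargements $B(x,(1+\theta)r)$ of all balls chosen earlier. Stop if $\mu(X_j)\le\theta$. Otherwise, Vitali's covering lemma gives disjoint $j$-balls, centered in $X_j$, whose fivefold enlargements cover $X_j$. Choose them.

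Their radii are at most $\theta\rho_{j-1}$, so they miss the earlier balls. By (5), their total measure is at least $\theta/25$. Hence there are at most $J=\lceil25/\theta\rceil$ rounds. Each chosen ball is a whole component or has measure at least $p\rho_J$, so the number of balls is bounded. By (5) again, the part $R$ of $H$ outside all chosen balls has measure at most $\theta+((1+\theta)^2-1)\le4\theta$.

*Building the layout.* Replace each chosen ball $B(x,r)$ by a new node placed at $x$. For each segment leaving the ball, create a *port* at its boundary point. Join the port to the new node by an edge of length $r$ that carries the flow of the segment. By (5), these edges cost at most $1+\theta$ in total, and there are at most $2/(p\rho_J)$ ports. Join each terminal inside the ball to the new node by an edge of length $r\le\theta$ that carries its net supply.

Next consider $R$ together with its ports. Replace each component by a spanning tree, carrying the flow with the same net supplies at ports and terminals. Delete leaves and suppress nodes of degree two, other than ports and terminals. The number of nodes is now bounded independently of $G$ and $T$, and these trees have total length at most $4\theta/p$.

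Finally apply Lemma 1(b), so that every load is at most $U$. The loading cost is at most $1+\theta+kP_0\theta+4P_0\theta/p$. ∎

*Proof of Theorem 1(ii).* By (2) and (3), the layout of Proposition 1 has loading cost at most
$$(1+\varepsilon)TF(G)+P\nu\Delta\le\Big((1+\varepsilon)\beta(D)+\frac{P\nu}{aT}\Big)\,T\cdot LP(G).\tag{6}$$
Choose $T_0$ with $P\nu/(aT_0)\le\varepsilon$. Use (6) for $T\ge T_0$ and Proposition 2 for $T\le T_0$. Run the algorithm with the larger of the two size bounds, and rescale $\varepsilon$. ∎

## 4 Lower Bounds

A *lift* of $G$ is a graph made of the terminals and of copies of the other nodes of $G$, in which every edge is a copy of an edge of $G$ and has the same length. A routing in a lift is a layout over $G$. We write $c_{\min}$ and $c_{\max}$ for the extreme edge lengths of $G$.

### 4.1 Integrality Gap

*Proof of Theorem 1(i).* By (6) and $LP^+(G,T)\ge T\cdot LP(G)$, both upper limits are at most $\beta(D)$. It suffices to bound the lower limit of the second ratio. Fix $G$ and $\varepsilon>0$, and let $T$ be large.

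The graph $G-W$ has finite covering graphs of arbitrarily large girth. We recall the standard construction. Use nodes $(v,x)$ with $x\in\mathbb Z_2^E$, and join $(u,x)$ to $(v,x+\mathbf 1_e)$ for each inner edge $e=uv$. A cycle projects to a closed non-backtracking walk that uses every edge an even number of times. Thus the girth at least doubles, and we can iterate.

Take an $N$-fold covering graph of girth greater than $TF(G)/(pc_{\min})$. Add the terminals, the edges between them, and all $N$ copies of each leg. Call this lift $G'$. A routing in $G'$ of loading cost below $TF(G)$ would use too few edges to contain a cycle of inner edges. By (2), its support would be a forest layout of linear cost below $F(G)$. Therefore
$$OPT(G',T)\ge TF(G).$$

Now take an acyclic routing $f$ attaining $LP(G)$, and a facility type whose price equals its capacity $C$. Install $y_e=\lceil(1+\varepsilon)T\|f_e\|/C\rceil$ units on each edge of $G$. Together with suitable dual variables, this is a feasible integer solution. In the hose model, the dual variables may be truncated at one because $|f^q_e|\le1$.

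In $G'$, give each copy of a leg or inner edge $1/N$ times the variables of its original. Edges between terminals keep their variables. This point is feasible for the relaxation. On each edge it is a convex combination of the origin and a feasible integer point, so it satisfies all single-edge inequalities.

If a cut has $B(S)>0$, then $B(S)\ge aT$. Its capacity is at least $(1+\varepsilon)B(S)$, which is at least $B(S)+C$ for large $T$. Hence $\sum_{e\in\delta(S)}y_e\ge\lceil B(S)/C\rceil$. So $y$ dominates a convex combination of points that place $\lceil B(S)/C\rceil$ units on one edge of the cut. It therefore satisfies all cut inequalities.

We conclude that $LP^+(G',T)\le(1+\varepsilon)T\cdot LP(G)+P\sum_{e\in E}c_e$. Let $T\to\infty$, then let $\varepsilon\to0$, and take the supremum over $G$. ∎

### 4.2 Hardness of Approximation

Suppose that a polynomial algorithm has ratio $\alpha<\beta(D)$. We may take $\alpha$ rational. Fix a graph $G$ and a rational $\varepsilon>0$ with
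$$\alpha(1+2\varepsilon)LP(G)<(1-\varepsilon)F(G).\tag{7}$$
By Lemma 1(a), passing to the metric closure changes neither side, so we assume that $G$ is complete. Put $\zeta=\varepsilon ac_{\min}/(A\Delta)$. The *cycle rank* of an edge set is the dimension of its cycle space.

**Lemma 2.** *Given a routing of linear cost below $(1-\varepsilon)F(G)$ in a lift of $G$, we can find in polynomial time a nonempty set $X$ of inner edges of positive load whose cycle rank is at least $\zeta|X|$.*

*Proof.* For $t\ge0$, let $X_t$ be the set of inner edges of load greater than $t$. We claim that one of these sets is suitable. Suppose not, and build a spanning forest of $X_0$ greedily in order of decreasing load.

The number of edges of $X_t$ that it omits is the cycle rank of $X_t$, which is at most $\zeta|X_t|$. Integrating over $t$, the omitted load is at most $\zeta$ times the total inner load, hence at most $\zeta F(G)/c_{\min}$. Lemma 1(c) deletes the omitted edges at extra cost at most $\varepsilon F(G)$. This gives a forest layout of linear cost below $F(G)$, a contradiction. ∎

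We now construct a random lift from an instance $\Gamma$ of the small-set expansion problem, with $n$ large. Put
$$\Omega=[n]\times[n],\qquad \tilde\Gamma_{(x,i),(y,j)}=\Gamma_{xy}/n,\qquad\sigma=\delta n^2.$$
The matrix $\tilde\Gamma$ is symmetric and has unit row sums. Let $\kappa$ be a large constant.

The lift $G'$ has a node $(v,\xi)$ for each $v\in V\setminus W$ and $\xi\in\Omega$. It contains all edges between terminals and all copies of all legs. For each inner edge $uv$ of $G$ and all $\xi,\xi'\in\Omega$, it contains the edge $(u,\xi)(v,\xi')$ independently with probability $\kappa\tilde\Gamma_{\xi\xi'}\le\kappa/n$. The volume is
$$T=\sigma\left\lceil\frac{2\kappa|E|c_{\max}P}{\varepsilon LP(G)}\right\rceil.$$

**Lemma 3.** *There is $\kappa$, depending only on the fixed data, $G$ and $\varepsilon$, with the following property. If $\eta\le\kappa^{-1/2}$ and $\Gamma$ is a Yes instance, then with probability at least $9/10$, every graph $G''$ obtained from $G'$ by deleting fewer than $\sigma$ inner edges satisfies*
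$$OPT(G'',T)\le(1+2\varepsilon)T\cdot LP(G).$$

*Proof.* Let $S$ be the set given by the Yes case, and put $\tilde S=S\times[n]$, so that $|\tilde S|=\sigma$. For distinct non-terminals $u,v$ and $\xi\in\tilde S$, let $N_{uv}(\xi)$ count the neighbors of $(u,\xi)$ in $\{v\}\times\tilde S$. Define
$$Z=\frac1\sigma\sum_{(u,v)}\sum_{\xi\in\tilde S}\Big|\frac{N_{uv}(\xi)}\kappa-1\Big|.$$

In $G'$, each $N_{uv}(\xi)$ has mean and variance at most $\kappa$. The average of these means over $\xi\in\tilde S$ is at least $(1-\eta)\kappa$. Thus $\mathbb EZ\le2|E|(\kappa^{-1/2}+\eta)$. By Markov's inequality, $Z\le40|E|\kappa^{-1/2}$ with probability at least $9/10$. Deleting fewer than $\sigma$ edges adds at most $2/\kappa$ to $Z$. So, on this event, $Z\le42|E|\kappa^{-1/2}$ in every $G''$.

Let $f$ be an acyclic routing attaining $LP(G)$. In $G''$, use only the terminals and the nodes with second coordinate in $\tilde S$. Put $f_e/(\kappa\sigma)$ on each copy of an inner edge $e$. Put $f_e/\sigma$ on each copy of a leg $e$, and $f_e$ on each edge $e$ between terminals.

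The terminals have the correct net supplies. At $(u,\xi)$, the conservation error is
$$\frac1\sigma\sum_v\Big(\frac{N_{uv}(\xi)}\kappa-1\Big)f_{uv},$$
where $f_{uv}$ is the flow from $u$ to $v$. These errors have total norm at most $UZ$. Send each along a leg to one fixed terminal. The flow equations then hold at every other node, and hence at that terminal too.

The linear cost is at most $(1+Z)LP(G)+c_{\max}UZ$. For large $\kappa$, this is at most $(1+\varepsilon)LP(G)$, and $Z\le1$. At most $2\kappa\sigma|E|$ edges are used. The claim follows from (2) and the choice of $T$. ∎

**Lemma 4.** *For every $K\ge1$ there is $\eta_0>0$, independent of $\delta$, with the following property. If $\eta\le\eta_0$ and $\Gamma$ is a No instance, then with probability $1-o(1)$ as $n\to\infty$, no set of inner edges of $G'$ on at most $K\sigma$ nodes has cycle rank at least $\zeta\sigma$.*

*Proof.* We first bound the expected number of edges within a small node set. Put $r=\delta n\ge2$. If $|S|\le r$, then $\Gamma(S)\le\eta r$. If $|S|>r$, a random $r$-subset of $S$ contains any given pair with probability at least $r^2/(2|S|^2)$. Hence every $S\subseteq[n]$ satisfies
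$$\Gamma(S)\le\eta r\big(1+2|S|^2/r^2\big).$$

Let $Y\subseteq\Omega$ have size at most $K\sigma$. Form $S$ by including each $x$ independently with probability $|Y\cap(\{x\}\times[n])|/n$. Then $\mathbb E|S|^2\le2K^2r^2$, and
$$\tilde\Gamma(Y)\le n\,\mathbb E\,\Gamma(S)\le5K^2\eta\sigma.$$
Projecting to $\Omega$, we see that the probabilities of all possible inner edges on any $K\sigma$ or fewer nodes sum to at most
$$M=5\kappa|E|K^2\eta\sigma.\tag{8}$$

There are at most $|V|\sigma/\delta$ non-terminal nodes. At each of them, the probabilities of the inner edges sum to at most $\gamma=\kappa|V|$. Choose a constant $\ell$, which may depend on $\delta$, so that there are at most $2^\sigma$ sets of at most $K\sigma/\ell$ non-terminal nodes.

For $j\le\ell$, the expected number of cycles of $j$ inner edges is at most $(|V|\sigma/\delta)\gamma^{j-1}\kappa/n=o(\sigma)$. So with probability $1-o(1)$ there are fewer than $\zeta\sigma/2$ such cycles in all.

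Suppose that this holds and that a forbidden edge set exists. Its components with at most $\ell$ nodes contribute less than $\zeta\sigma/2$ to its cycle rank. Its other components therefore contain a rooted forest with at most $K\sigma/\ell$ roots and at most $K\sigma$ nodes, together with $z=\lceil\zeta\sigma/2\rceil$ further edges on the same nodes.

We bound the expected number of these configurations. Give a set of possible edges the weight equal to the product of their probabilities. There are at most $2^\sigma$ choices of roots. Explore the forest breadth first. At each node, the possible sets of edges to children have total weight at most $e^\gamma$. Hence the forests with given roots have total weight at most $e^{\gamma K\sigma}$. By (8), the sets of $z$ further edges have total weight at most $M^z/z!\le(eM/z)^z$.

For small $\eta$, the expected number is thus at most
$$\Big[\,2e^{\gamma K}\big(10e\kappa|E|K^2\eta/\zeta\big)^{\zeta/2}\Big]^\sigma.$$
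The bracket does not involve $\delta$, and it is below $1/2$ when $\eta$ is small enough. ∎

*Proof of Theorem 1(iii).* Fix $\kappa$ by Lemma 3. Put
$$K_1=\frac{(T/\sigma)F(G)}{pc_{\min}},\qquad K=2(1+K_1).$$
These constants do not depend on $\eta$, $\delta$ or $n$. Choose $\eta$ small enough for Lemmas 3 and 4, and take the $\delta$ that SSEH provides. Given $\Gamma$, construct $G'$ and repeat the following steps.

1. Run the approximation algorithm on the current graph with volume $T$. If the cost exceeds $\alpha(1+2\varepsilon)T\cdot LP(G)$, answer No.
2. Otherwise, by (2) and (7), the returned routing has linear cost below $(1-\varepsilon)F(G)$ and uses at most $K_1\sigma$ edges. Find a set $X$ by Lemma 2 and delete it.
3. If at least $\sigma$ edges have been deleted in total, answer Yes.

There are at most $\sigma$ rounds, so the procedure is polynomial. On a Yes instance it answers Yes with probability at least $9/10$, by Lemma 3.

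Whenever it answers Yes, the union of the deleted sets has between $\sigma$ and $(1+K_1)\sigma$ edges, and so lies on at most $K\sigma$ nodes. Cycle spaces of disjoint edge sets are independent, so the union has cycle rank at least $\zeta\sigma$. On a No instance this has probability $o(1)$, by Lemma 4.

We have solved an NP-hard promise problem with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 5 Bounds on the Threshold

### 5.1 Hose Polytopes

*Proof of Theorem 2(i).* The upper bound is the argument of [9] and [12]. Let $b(W)=\sum_ib_i$. The demands $d_{ij}=b_ib_j/b(W)$ lie in $D$, so $LP(G)\ge\sum_{i<j}d_{ij}\operatorname{dist}(i,j)$. The star centered at terminal $j$ is a forest layout of linear cost at most $\sum_ib_i\operatorname{dist}(i,j)$. Averaging over $j$ with weights $b_j/b(W)$ gives $F(G)\le2LP(G)$.

For the lower bound, let $W=[k]$ with $k\ge8$. Call $x\in\{0,\dots,20\}^k$ *good* if $\sum_i(2x_i-17)\ge0$. Besides the terminals, $G$ has two nodes $v_x$ and $z_x$ for each good $x$. Its edges are:

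- $iv_x$, of length $23$, whenever $x_i=0$;
- $z_xv_x$, of length $1$;
- $z_xv_{x+\mathbf 1_i}$, of length $1$, whenever $x_i<20$.

The graph is connected, and any two terminals are at distance $46$. We show that $LP(G)\le33k+o(1)$ and $F(G)\ge40k$.

*A cheap routing.* For the moment, include the nodes and edges for all $x$, good or not. Put $\rho=10/11$. Let $\pi$ be the product distribution with $\Pr(x_i\ge j)=\rho^j$ for $0\le j\le20$. Define a flow $g_i$ as follows.

- Terminal $i$ sends $11\pi(x)$ to each $v_x$ with $x_i=0$. This is one unit in total.
- Each $z_x$ sends $10\pi(x)$ to $v_{x+\mathbf 1_i}$ if $x_i<20$, and to $v_x$ if $x_i=20$.

Every $v_x$ receives exactly $11\pi(x)$. For $0<x_i<20$, this follows from $10\pi(x-\mathbf 1_i)=11\pi(x)$. For $x_i=20$, it follows from $10\pi(x-\mathbf 1_i)=\pi(x)$.

Thus the net supplies of $g_i$ at non-terminals do not depend on $i$, and $g_i-g_j$ is a unit flow from $i$ to $j$. Use it for commodity $ij$. By the hose constraints, the load of $e$ is at most $\sum_i|g_i(e)|$. The linear cost is at most $(23+10)k$.

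Since $\mathbb E[2x_i]=20(1-\rho^{20})>17.02$, Hoeffding's inequality gives $\pi(\text{not good})=e^{-\Omega(k)}$. The edges outside $G$ have total load at most $21k\,\pi(\text{not good})$. Move the paths that use them to shortest paths of $G$, as in Lemma 1(c), with $A=1$ and $a=1/k$. This gives $LP(G)\le33k+o(1)$.

*A bound for forests.* Take a forest layout $H$ and apply Lemma 1(a). Subdivide its edges along shortest paths. Identify each node placed at a terminal with that terminal, and contract edges whose ends have the same place. The inner edges still form a forest, and each edge is now a copy of an edge of $G$.

We assign to every node a potential $u\in\mathbb R^k$ with $\sum_iu_i=0$, so that the potentials at the ends of each edge $e$ differ by at most $c_e$ in every coordinate. At terminal $j$, take $u_j=-40$ and $u_i=40/(k-1)$ for $i\ne j$.

At the other nodes we use integer vectors with zero sum and all entries at least $-17$. For such a vector and a good $x$, define
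$$\operatorname{ex}_x(u)=\sum_i\max\{0,\ u_i-(2x_i-17)\}.$$
If $\operatorname{ex}_x(u)>0$, then some $j$ has $u_j<2x_j-17$, because $x$ is good. Moving one unit from a coordinate in excess to $j$ lowers $\operatorname{ex}_x(u)$ by one. Call this a *step*.

We require $\operatorname{ex}_x(u)=0$ at copies of $v_x$, and $\operatorname{ex}_x(u)\le1$ at copies of $z_x$. At the root of each tree, obtain such a vector by repeated steps from $u=0$. Then proceed downward.

- When we pass from $v_x$ or $v_{x+\mathbf 1_i}$ to $z_x$, the current vector has $\operatorname{ex}_x\le2$. At most one step is needed.
- When we pass from $z_x$ to $v_x$ or $v_{x+\mathbf 1_i}$, at most one step makes $\operatorname{ex}_x=0$. This is sufficient at either node.

So the condition holds on inner edges. On a leg $jv_x$, the potential at $v_x$ has $u_j=-17$ and all entries in $[-17,23]$. Since $k\ge8$, it differs from the potential of terminal $j$ by at most $23$ in every coordinate.

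For an oriented edge $e$, let $w\in[-c_e,c_e]^k$ be the potential of its head minus that of its tail. As $\sum_jw_j=0$, the convex function $t\mapsto\sum_j|t-w_j|$ equals $kc_e$ at $t=\pm c_e$. Hence $d_{ij}=|w_i-w_j|/(kc_e)$ defines a point of $D_k$, and
$$c_e\|f_e\|\ge\frac1k\sum_{i<j}(w_i-w_j)f_e^{ij}.$$

Sum this over $e$. For the unit flow from $i$ to $j$, the sum of $(w_i-w_j)f^{ij}_e$ telescopes to the change of $u_i-u_j$ from terminal $i$ to terminal $j$. This change is $80k/(k-1)$. The linear cost is therefore at least
$$\frac1k\binom k2\frac{80k}{k-1}=40k.\qquad∎$$

### 5.2 General Polytopes

We use two published results.

The first concerns *0-extension*. Consider a connected graph with $k$ terminals, lengths $c$, and weights $\omega\ge0$. There is a map $\psi$ from its nodes to its terminals, fixing the terminals, such that
$$\sum_{uv}\omega_{uv}\operatorname{dist}(\psi(u),\psi(v))\le R\sum_e\omega_ec_e.$$
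One can take $R=O(\log k/\log\log k)$ in general ([8]). For planar graphs, and so for trees, one can take an absolute constant $R_0$ ([5]).

The second concerns *flow sparsifiers*. A flow sparsifier of quality $\gamma$ for a capacitated graph $G$ is a capacitated graph on the terminals alone, with two properties. It routes every terminal demand that $G$ routes, and every demand that it routes can be routed in $G$ with congestion $\gamma$. Makarychev and Makarychev [15] prove that some graphs with $k$ terminals require quality $\Omega(\sqrt{\log k/\log\log k})$.

*Proof of Theorem 2(ii).* Apply the 0-extension theorem to $G$, with the loads of an optimal linear routing as weights. Identifying each node $v$ with $\psi(v)$ gives a layout on the terminals alone. This proves the upper bound.

The theorem for trees shows that any forest layout can be turned into a layout on the terminals alone, losing a factor of at most $R_0$. Indeed, give each leg its own copy of its terminal, and apply the theorem to each resulting tree. Distances in the tree are at least the corresponding distances in $G$.

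Now take a graph $G$ with capacities $\omega$ and no flow sparsifier of quality $\gamma=\Omega(\sqrt{\log k/\log\log k})$. We may assume that the capacities are rational, losing a constant factor. We may also assume that $G$ is complete, by allowing zero capacities.

Let $\mathcal D$ be the polytope of terminal demands routable in $G$, with vertices $d^1,\dots,d^J$. For each $j$, create a separate commodity for every positive entry of $d^j$. Let $D$ be the convex hull of the $J$ vectors that put $d^j$ on its own commodities and zero elsewhere. A capacity vector supports a routing for $D$ exactly when it can route each $d^j$, and hence each point of $\mathcal D$.

Let $\mathcal U$ be the set of capacity vectors on the complete graph on $W$ with this property. It is closed, convex and closed upward. A point of $\mathcal U\cap\gamma\mathcal D$ would be a flow sparsifier of quality $\gamma$, so these two sets are disjoint. By separation and linear programming duality, some $w\ge0$ satisfies
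$$\min_{u\in\mathcal U}w\cdot u>\gamma\max_{d\in\mathcal D}w\cdot d=\gamma\min\Big\{\sum_e\omega_ec_e:\ c\ge0,\ \operatorname{dist}_c(i,j)\ge w_{ij}\ \ \forall i\ne j\in W\Big\}.$$

Take minimizing lengths $c$, and increase them slightly to positive rationals while keeping the inequality strict. With these lengths, $LP(G)\le\sum_e\omega_ec_e$. The loads of any layout on the terminals alone give a point of $\mathcal U$. Its linear cost therefore exceeds $\gamma LP(G)$. Hence $F(G)\ge(\gamma/R_0)LP(G)$. ∎

## 6 Conclusion

For a fixed demand polytope and fixed facility types with length-proportional prices, we have shown that the large-volume integrality gap of the compact formulation is achievable, up to any $\varepsilon$, as a polynomial approximation ratio at all volumes. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it cannot be improved. Under the same assumptions, hose NLP admits no $1.21$-approximation, even with one facility type and a sufficiently large constant number of terminals of equal bandwidth.

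The hardness results apply equally when the polytope or edge-dependent prices are part of the input. Our algorithmic guarantee does not cover those cases, and the exponent of the running time is too large for practical use. We have not determined the numerical value of $\beta$ for the hose model, whose supremum lies between $40/33$ and $2$. It also remains open whether the hardness holds under $\mathrm P\ne\mathrm{NP}$ alone.
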